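# Limits of making an accurate classifier robust with conditional samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Głuch and Urbanke turn any accurate classifier on $\mathbb R^d$ into an $\ell_2$-robust one by taking votes over conditional samples from the data. Their guarantee needs the classes to be separated by about $d$ times the attack radius, and they ask how far this factor can be lowered. We prove lower bounds for all defenses that reach the data through conditional samples, with arbitrary adaptive conditioning, unlimited computation and $2^d$ training queries. With $d^{o(1)}$ queries per prediction, a factor $d^{1-o(1)}$ is necessary. With $q\ge d$ queries, a factor $\Omega(\sqrt d/\log q)$ is necessary, even against an oblivious adversary. A variant of denoised smoothing attains $O(\sqrt d)$ with $d$ queries. The optimal exponent is therefore $1$ for subpolynomial budgets and $1/2$ for all budgets from $d$ to $\exp(d^{o(1)})$.

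## 1 INTRODUCTION

A classifier can be right on almost every natural input and wrong on a small perturbation of almost every one. *Randomized smoothing* (Lécuyer et al., 2019; Cohen et al., 2019) repairs this when the classifier stays accurate under noise.

Głuch and Urbanke (2020) assume only that the classifier $f$ is accurate on the data distribution $\mathcal D$. They partition space at random and label each cell by the majority of $f$ under $\mathcal D$ conditioned on that cell. Their Theorem 2 bounds the adversarial risk of the resulting classifier $g$ by

$$\mathbb E\,AR(g,\epsilon)\le 2S(d\epsilon/\alpha)+2R(f)+O(\alpha).\tag{1}$$

Here $R(f)$ is the error of $f$, and $S(r)$ is the mass that must be discarded to separate the classes by $r$. For an adversary who cannot see the partition they replace $d$ by $\sqrt d$. They ask whether the dependence on $d$ can be improved, and how it trades against the cost of a prediction.

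The first question has content only together with the second. Given all of $\mathcal D$ and $f$, one can minimize adversarial risk with $f$ as the ground truth. This comes within $2R(f)$ of the optimum in every dimension. We therefore charge for the operation on which the construction rests, which is drawing a conditional sample. This oracle was introduced in distribution testing by Chakraborty et al. (2013) and Canonne et al. (2015). It also models an ideal posterior sampler in *denoised smoothing* (Salman et al., 2020; Carlini et al., 2023).

The lower bounds we know of do not cover this oracle. Blum et al. (2020) and Yang et al. (2020) limit smoothing-based certificates. Bubeck et al. (2019) limit statistical query learners. The closest result is announced work on *testable sanitization*, for which we rely on the summary in Lange et al. (2026, Section 1.4, where it is cited as [CMS+26]). There an algorithm gets ordinary samples and a classifier claimed to be robust, and must reject or repair it. A loss of $\sqrt d$ in the radius is unavoidable up to logarithms.

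Conditional samples are much stronger than ordinary ones. For example, exponentially many isolated points with random labels defeat ordinary sampling, yet one sample conditioned on a ball around the attacked input undoes the attack. This leaves the following question.

*If a defense can sample the data conditioned on anything it likes, how much separation does it need?*

**Our contributions:** Let $q$ be the number of queries per prediction and $\kappa$ the required ratio of separation to attack radius.

- For $q\ge d$, every defense needs $\kappa=\Omega(\sqrt d/\log q)$, even against an oblivious adversary (Theorem 1). This is our main result. Reaching $\kappa=d^{1/2-\eta}$ takes $\exp(\Omega(d^\eta))$ queries.
- For small $q$, every defense needs $\kappa=\Omega\big(d/(q^3\log^{5/2}d)\big)$ (Theorem 2). So (1) is optimal up to logarithms for a constant number of samples per cell.
- For $q\le d$, the ratio $\kappa=O(d/\sqrt q)$ suffices (Theorem 3). This combines known ideas and shows that the exponents $1/2$ and $1$ are correct.

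In both lower bounds the classes are perfectly separated and $R(f)\le 1/d$, yet the defense errs under attack with probability at least $1/2-o(1)$.

## 2 OUR TECHNIQUES

### 2.1 Hidden clusters

Our data consist of exponentially many Gaussian clusters, each with a random class. The clusters fill the same region of space, but in high dimension they stay far apart. A broad query is answered by an unrelated cluster. A narrow query can be aimed only near points already seen. The defense must therefore explore the input's cluster locally.

### 2.2 Decoys

For Theorem 1, almost all of a cluster's mass lies on *witnesses*, where $f$ is correct. The remaining points are *decoys*, where $f$ carries no information. Decoys dominate every part of the cluster that the defense can isolate, and the attack moves a witness onto a decoy.

Masking informative neighbors with a small shared set goes back to Parnas and Ron (2007). Our task is to make this work in Euclidean space against arbitrary query sets. We handle adaptivity by counting the possible lists of returned points, as in sample compression (Littlestone and Warmuth, 1986).

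### 2.3 Few queries

For Theorem 2, a cluster is a randomly embedded torus. A defense with few queries reads only nearby labels, so its mistakes at distant places are independent. In high dimension this forces the distance to the nearest mistake to concentrate sharply. Even very rare mistakes then lie close to most inputs.

## 3 PRELIMINARIES

A task is a distribution $\mathcal D$ on $\mathbb R^d$ with a ground truth $h:\mathbb R^d\to\{\pm1\}$. We write $B_r(x)$ for the open Euclidean ball. For $X\sim\mathcal D$,

$$R(f)=\mathbb P[f(X)\ne h(X)],\qquad AR(g,\epsilon)=\mathbb P[\exists y\in B_\epsilon(X):g(y)\neq h(X)].$$

The separation function $S(r)$ is the infimum of $\mathcal D(E)$ over sets $E$ such that $h^{-1}(1)\setminus E$ and $h^{-1}(-1)\setminus E$ are at distance at least $r$.

**Definition 1 (Queries).** The *pool* is a Poisson process on $\mathbb R^d\times[0,1]\times(0,\infty)$ with intensity $\mathcal D\otimes\mathrm{Leb}\otimes\mathrm{Leb}$. Its coordinates are a sample, a tag and a time. In time order, it is an i.i.d. sequence of samples with uniform tags.

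A *query* is a Borel set $A\subseteq\mathbb R^d\times[0,1]$. The answer is $(Z,f(Z))$ for the earliest pool element whose sample $Z$ and tag lie in $A$, or $\bot$ if there is none. Evaluating $f$ at any point also counts as a query.

Let $w_A(z)$ be the measure of the set of tags that $A$ accepts at $z$. The returned sample has law proportional to $w_A\,d\mathcal D$, and disjoint tag ranges give independent answers. A query can thus sample any bounded reweighting of $\mathcal D$, including a posterior under Gaussian noise.

**Definition 2 (Defense).** A *$q$-query defense* draws a random seed and makes up to $2^d$ adaptive training queries, whose answers also include $h(Z)$. On input $y$ it then makes up to $q$ adaptive queries and outputs $g(y)$. All inputs share the seed, the pool and the training transcript. The defense knows $\epsilon$ and may use any measurable computation.

Expectations of $AR(g,\epsilon)$ are over the seed and the pool. An *oblivious attack* maps $X$ to a random $Y\in B_\epsilon(X)$, using the task and $f$ but neither the seed nor the pool. Its success probability $\mathbb P[g(Y)\ne h(X)]$ is at most $\mathbb E\,AR(g,\epsilon)$.

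Throughout, $c,C>0$ are absolute constants and $\infty\cdot0=0$. In the lower bounds $d$ is sufficiently large and $q\le 2^d$. We write $\gamma=\mathcal N(0,I_d)$.

**Fact 1 (Gaussian norms).** If $\Gamma\sim\gamma$ and $z>0$, then
$$\mathbb P[\|\Gamma\|\ge(1+z)\sqrt d]\le e^{-z^2d/2},\qquad \mathbb P[\|\Gamma\|^2\le zd]\le(ez)^{d/2}.$$

Proofs not given in the text are in Appendix A.

## 4 HIDDEN CLUSTERS

**Definition 3 (Cluster instance).** Fix a set $T$ with $|T|\le e^d$. A *cluster* has two independent parts.

- Its *positions* $(G_u)_{u\in T}$ are almost surely distinct vectors with law $\gamma$. Their $d$ coordinates are i.i.d. copies of a centered Gaussian process on $T$.
- Its *decoration* consists of a uniform class $b\in\{\pm1\}$, labels $\ell_u\in\{\pm1\}$, and weights $m_u\ge0$. The total weight is deterministic and some weight is at least $1$.

An *instance* consists of $n=\lceil e^{15d}\rceil$ i.i.d. clusters. The distribution $\mathcal D$ is proportional to the weights. At points of positive weight we set $h=b$ and $f=\ell_u$. Elsewhere $h=f=1$.

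After rescaling time, each point has its own independent pool of rate $m_u$. Evaluating $f(z)$ can be simulated by the query $\{z\}\times[0,1]$, so we consider only set queries. We may also assume that the defense makes exactly $q$ queries per input and is defined on all sequences of answers.

**Lemma 1.** Let $a=e^{-35}$. With probability at least $1-e^{-d}$, distinct clusters are at distance at least $a\sqrt d$, and hence $S(a\sqrt d)=0$.

The cluster containing the test point $X$ has a uniform index, independent of the instance and of training. By symmetry we take it to be the first cluster and call it *home*. The other clusters, with their pools, form the *background*. From now on $G_u$, $b$ and $\ell$ refer to home.

Training returns a home point with probability at most $2^d/n\le e^{-d}$. Otherwise its transcript is the one that the background alone would produce. **In Sections 4–6 we therefore train on the background alone.** This changes success probabilities by at most $e^{-d}$.

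**Definition 4 (Core).** For a query $A$ let $\lambda_A=\inf\{\lambda\ge0:\gamma(w_A>\lambda)\le e^{-9d}\}$. The *core* of $A$ is
$$K(A)=\{z:\|z\|\le3\sqrt d,\ w_A(z)>\lambda_A\}.$$

Let $\tau_{\rm bg}(A)$ be the first time at which a background element falls in $A$. Call $A$ *conceivable* if the defense would ask it on some input $G_u$ after some list of training and test answers. Each answer in the list may be $\bot$ or any of the $n|T|$ positions, with arbitrary labels.

**Lemma 2.**

(a) For every query $A$, every law $\mathcal N(\mu,\sigma^2I_d)$ with $\sigma^2\ge1/2$ gives $K(A)$ mass at most $e^{-4d}$.

(b) With probability at least $1-2e^{-d}$, every conceivable $A$ and every $u\in T$ with $G_u\notin K(A)$ satisfy
$$\tau_{\rm bg}(A)\,w_A(G_u)\le e^{-4d}.$$

So the core is unlikely to contain a given unpredictable point, and outside the core the background outweighs points of unit weight.

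## 5 WORD CLUSTERS

Assume $d\le q\le e^{\sqrt d/10}$ and set
$$M=q^5,\qquad N=\lfloor d/\ln M\rfloor,\qquad t=\lceil5\log_2q\rceil.$$
Then $t\le N\le d$ and $M^N\le e^d$.

**Definition 5 (Word cluster).** Let $T=[M]^N$. The *symbols* of a word $u$ are the pairs $(i,u_i)$. With independent $\Gamma_{i,j}\sim\gamma$, put
$$G_u=\frac1{\sqrt N}\sum_{i=1}^N\Gamma_{i,u_i}.$$
Draw a uniform *secret* $u^*\in T$, independent of $b$.

- A word that agrees with $u^*$ nowhere is a *decoy*. It has weight $1$ and label $+1$.
- A word that agrees with $u^*$ in exactly $t$ places is a *witness*. It has weight $W=q(M-1)^t/\binom Nt$ and label $b$.
- All other words have weight $0$.

The decoys have total weight $(M-1)^N$ and the witnesses have total weight $q(M-1)^N$. Hence $R(f)\le1/q$ always.

**The attack.** Let $X=G_x$. Form $v$ from $x$ by replacing each secret symbol with an independent uniform non-secret one. Given $u^*$, the word $v$ is a uniform decoy. Consequently,

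$$\text{given }v,\text{ the }u^*_i\text{ are independent and uniform on }[M]\setminus\{v_i\}.\tag{2}$$

Let $\epsilon=5\sqrt{td/N}$. Given $x$ and $v$, the difference $G_x-G_v$ is zero or has law $\mathcal N(0,\frac{2t}NI_d)$. By Fact 1, $G_v\in B_\epsilon(X)$ except with probability $e^{-2d}$. The attack outputs $G_v$ when this holds and $X$ otherwise.

**The blank run.** For comparison, run the defense on $G_v$ after giving *every* home word weight $1$ and label $+1$. Let $\mathcal F$ be generated by $v$, the seed, the vectors $\Gamma_{i,j}$, the background and these blank home pools. The blank run is $\mathcal F$-measurable. The class $b$ is independent of $\mathcal F$, and (2) remains true given $\mathcal F$.

Let $A_1,\dots,A_q$ be the queries of the blank run. Let $\tau_j$ be the time of the $j$-th answer, with $\tau_j=\infty$ for $\bot$.

**Lemma 3.** On an $\mathcal F$-measurable event of probability at least $1-4e^{-d}$, there is an $\mathcal F$-measurable set $P$ of at most $3q^2N$ symbols with the following properties. It contains the symbols of all home words returned in the blank run. If $k_u$ is the number of symbols of $u$ outside $P$, then for every $j$,
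$$\sum_{u\in T}\tau_j\,w_{A_j}(G_u)\,(k_u/N)^t\le 3qd\,2^{-t}+e^{-3d}.$$

**Lemma 4.** The attack succeeds with probability at least $\frac12-\frac5q-O(e^{-d})$, averaged over the instance.

*Proof.* The blank run outputs $-b$ with probability exactly $1/2$. We couple the real run to it. Decoys keep their blank pools, all other blank pools are discarded, and witnesses get fresh pools of rate $W$. Condition on $\mathcal F$ and assume the event of Lemma 3.

Let $E_1$ be the event that $P$ contains a symbol of $u^*$. By (2),
$$\mathbb P[E_1\mid\mathcal F]\le\frac{3q^2N}{M-1}\le\frac1q.$$
Let $E_2$ be the event that, for some $j$, a witness has a pool element in $A_j$ before time $\tau_j$.

Outside $E_1$, every home word returned in the blank run is a decoy. So every returned element is still in the real pool, with the same label. Outside $E_2$, no new element precedes it. By induction on $j$, the two runs agree outside $E_1\cup E_2$.

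For $u$ to be a witness while $E_1$ fails, $t$ of its $k_u$ symbols outside $P$ must be secret. By (2),
$$W\cdot\mathbb P[u\text{ is a witness},\ E_1^c\mid\mathcal F]\le W\binom{k_u}t(M-1)^{-t}=q\frac{\binom{k_u}t}{\binom Nt}\le q\Big(\frac{k_u}N\Big)^t.$$
A witness $u$ has on average $W\tau_jw_{A_j}(G_u)$ elements in $A_j$ before $\tau_j$. Summing over $u$ and $j$ and applying Lemma 3 gives
$$\mathbb P[E_2\setminus E_1\mid\mathcal F]\le q^2\big(3qd\,2^{-t}+e^{-3d}\big)\le\frac4q,$$
because $2^t\ge q^5$ and $d\le q$. The failure of Lemma 3 and the event $G_v\notin B_\epsilon(X)$ contribute $O(e^{-d})$. ∎

## 6 TORUS CLUSTERS

Assume $1\le q\le d^{1/3}/\ln d$ and set
$$k=\lfloor d/(6q\ln d)\rfloor,\qquad r=3\sqrt{\ln d},\qquad\delta=1/(2d).$$
Let $\mathbb T=(\mathbb R/d\mathbb Z)^k$ with its flat metric $\rho$. Integrals over $\mathbb T$ use the uniform probability measure. Let $\iota:\mathbb T\to\mathbb R^{2k}$ send each factor to a circle of circumference $d$, so that
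$$\tfrac2\pi\rho(x,x')\le\|\iota(x)-\iota(x')\|\le\rho(x,x').$$

**Definition 6 (Torus cluster).** Let $T\subset\mathbb T$ be the grid of mesh $d^{-2}$, so $|T|=d^{3k}\le e^{d/(2q)}$. Each coordinate of $(G_u)$ has covariance
$$(1-d^{-2})\,e^{-\|\iota(u)-\iota(u')\|^2/2}+d^{-2}\,\mathbf 1_{u=u'}.$$
All weights are $1$. Given $b$, the labels are independent, and each equals $-b$ with probability $\delta$.

Fix everything except the home decoration. Write $g_\ell(v)$ for the output on input $G_v$ when the home labels are $\ell$. As a function of $\ell$, this is a decision tree of depth at most $q$.

**Lemma 5.** With probability at least $1-3e^{-d}$, for all $v\in T$ and all $\ell$, the tree $g_\ell(v)$ reads only labels within $\rho$-distance $qr$ of $v$.

**Lemma 6.** Let $0<L\le d/26$. Let $\phi$ be drawn from a finite family of $1$-Lipschitz functions on $\mathbb T$. Suppose that $\phi(x)$ and $\phi(x')$ are independent whenever $\rho(x,x')>L$. If $\operatorname{med}(x)$ is the smallest median of $\phi(x)$, then for every integer $j\ge0$,
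$$\int\mathbb P\big[|\phi(x)-\operatorname{med}(x)|>30jL/k\big]\,dx\le2^{-j}.$$

Lemma 6 combines two classical ideas. A compactly supported covariance has a large second spectral moment (see Ehm et al., 2004), and a Poincaré inequality implies exponential tails (Gromov and Milman, 1983). The scale $L/k$ is the source of the linear factor in Theorem 2.

**Lemma 7.** There is a number $\beta=O(q^3\ln^{5/2}d\,/\,d)$, depending only on $d$ and $q$, such that for $\epsilon=5\beta\sqrt d$,
$$\mathbb E\,AR(g,\epsilon)\ge\tfrac12-\tfrac1d-O(e^{-d}),$$
averaged over the instance.

## 7 FROM CONDITIONAL SAMPLES TO A CLASSIFIER

Our defense rounds the input by ball carving (Charikar et al., 1998) and applies denoised smoothing at the resulting center. Smoothing with a shared seed and rounding at a random threshold are also used by Lange and Vasilyan (2025).

Scale so that $\epsilon=1$. Let $\alpha\in(0,1/2)$ and $4\alpha^{-2}\ln(4/\alpha)\le q\le d$. For a sufficiently large absolute constant $C_0$, put
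$$s=\frac{16d}{\alpha^2q},\qquad\sigma=C_0(s+1)\sqrt{q/d}.$$
Let $\xi=U+\sigma\Gamma$, where $U$ is uniform on $B_{s+1}(0)$ and $\Gamma\sim\gamma$ is independent. The density $p$ of $\xi$ is positive and bounded.

**Algorithm 1.**

1. The seed holds a uniform $\theta\in[-1,1]$ and a unit-rate Poisson process of *centers* in $\mathbb R^d$ with arrival times. Each center $z$ gets independent vectors $\Gamma_{z,1},\dots,\Gamma_{z,q}\sim\gamma$ and $q$ tag intervals. All these intervals are disjoint.
2. On input $y$, let $z=z(y)$ be the earliest center in $B_s(y)$.
3. For each $i\le q$, use the $i$-th interval of $z$ to sample from $\mathcal D$ reweighted by $p(z+\sigma\Gamma_{z,i}-\cdot)$. Let $\hat\phi(z)$ be the average of the $q$ labels.
4. Return $g(y)=\operatorname{sgn}(\hat\phi(z)-\theta)$.

Define $F(z)=\mathbb E[f(X)\mid X+\xi=z]$ by Bayes' formula, and let $\bar F(x)=\mathbb E\,F(x+\xi)$.

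**Lemma 8.** For every $x$, with probability at least $1-\alpha$, all $y\in B_1(x)$ satisfy $|\hat\phi(z(y))-\bar F(x)|\le2\alpha$.

## 8 MAIN RESULTS

**Theorem 1.** Let $d$ be sufficiently large, $d\le q\le e^{\sqrt d/10}$ and $\epsilon>0$. For every $q$-query defense there are a task and a classifier $f$ with
$$S\Big(\frac{c\sqrt d}{\ln q}\,\epsilon\Big)=0\quad\text{and}\quad R(f)\le\frac1q,$$
on which an oblivious attack succeeds with probability at least $\frac12-\frac6q$. In particular, $\mathbb E\,AR(g,\epsilon)\ge\frac12-\frac6q$.

*Proof.* By scaling, take $\epsilon$ as in Section 5 and apply Lemma 4. Restoring the true training phase and discarding instances that violate Lemma 1 costs $O(e^{-d})=o(1/q)$. Some remaining instance therefore has success probability at least $\frac12-\frac6q$. Its separation is at least
$$a\sqrt d=\tfrac a5\sqrt{N/t}\;\epsilon\ge c\sqrt d\,\epsilon/\ln q.\qquad∎$$

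**Theorem 2.** Let $d$ be sufficiently large, $1\le q\le d^{1/3}/\ln d$ and $\epsilon>0$. For every $q$-query defense there are a task and a classifier $f$ with
$$S\Big(\frac{c\,d}{q^3\ln^{5/2}d}\,\epsilon\Big)=0,\qquad R(f)\le\frac1d,\qquad\mathbb E\,AR(g,\epsilon)\ge\frac12-\frac2d.$$

*Proof.* By scaling, take $\epsilon$ as in Lemma 7. Hoeffding's inequality gives $R(f)\le2\delta$ except with probability $e^{-d}$. Restore the true training phase, and discard these instances and those that violate Lemma 1. By Lemma 7, some remaining instance has the claimed risk. Its separation is at least $a\sqrt d=a\epsilon/(5\beta)$. ∎

**Theorem 3.** Let $\alpha\in(0,1/2)$ and $4\alpha^{-2}\ln(4/\alpha)\le q\le d$. Algorithm 1 is a $q$-query defense without training. For every task and every $f$,
$$\mathbb E\,AR(g,\epsilon)\le2S\Big(\frac{Cd}{\alpha^2\sqrt q}\,\epsilon\Big)+R(f)+3\alpha.$$

*Proof.* The threshold $\theta$ is uniform and independent of the event in Lemma 8. So the probability that some $y\in B_1(x)$ has $g(y)\ne h(x)$ is at most $\frac12(1-h(x)\bar F(x))+2\alpha$.

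Let $Z=X+\xi$, and draw $X'$ independently from the conditional law of $X$ given $Z$. Then
$$\mathbb E\,\tfrac12\big(1-h(X)\bar F(X)\big)=\mathbb P[f(X')\neq h(X)]\le R(f)+\mathbb P[h(X')\ne h(X)],$$
since $(X',Z)$ has the same law as $(X,Z)$.

Put $r_0=s+1+3\sigma\sqrt d=O(d/(\alpha^2\sqrt q))$. By Fact 1, $\|X-X'\|<2r_0$ except with probability $2e^{-2d}\le\alpha$. If two such points have different classes, one of them lies in any set whose removal separates the classes by $2r_0$. Hence $\mathbb P[h(X')\ne h(X)]\le2S(2r_0)+\alpha$. ∎

Let $\kappa(d,q)$ be the infimum of the ratios $\kappa$ for which some $q$-query defense has $\mathbb E\,AR(g,\epsilon)\le1/4$ whenever $S(\kappa\epsilon)\le0.01$ and $R(f)\le0.01$. Taking $\alpha=1/20$ in Theorem 3 gives the following, with $q_0$ an absolute constant.

**Corollary 1.** If $q_0\le q\le d^{o(1)}$, then $\kappa(d,q)=d^{1-o(1)}$. If $d\le q\le e^{\sqrt d/10}$, then
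$$c\sqrt d/\ln q\le\kappa(d,q)\le C\sqrt d.$$

A defense with fewer than $d$ queries is also a $d$-query defense. Theorem 1 therefore shows that the oblivious factor $\sqrt d$ of Głuch and Urbanke is optimal up to $O(\log d)$ at every polynomial budget.

## 9 OPEN PROBLEMS & RESEARCH DIRECTIONS

Our bounds do not match for $q=d^\eta$ with $0<\eta<1$. We expect $d/\sqrt q$ to be the right order there. The factor $\log q$ in Corollary 1 may also be improvable. The constants are very small and we have not optimized them.

The lower bounds concern access by sampling. They do not apply to a defense that is given exact probabilities or a full description of $\mathcal D$. It would be useful to know which natural assumptions on the data let a conditional sampler beat $\sqrt d$.

## A Omitted proofs

### A.1 Proofs of Section 4

**Proof of Lemma 1.** Points of different clusters differ by a vector with law $\mathcal N(0,2I_d)$. By Fact 1, its norm is below $a\sqrt d$ with probability at most $(ea^2/2)^{d/2}\le e^{-34d}$. There are at most $n^2|T|^2\le4e^{32d}$ pairs. ∎

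**Proof of Lemma 2.** By the definition of $\lambda_A$, we have $\gamma(w_A>\lambda_A)\le e^{-9d}$. If $\lambda_A>0$, we also have $\gamma(w_A\ge\lambda_A)\ge e^{-9d}$.

(a) The density of $\mathcal N(\mu,\sigma^2I_d)$ relative to $\gamma$ is at most $2^{d/2}e^{\|z\|^2/2}$. On $K(A)$ this is at most $e^{5d}$.

(b) A conceivable query is specified by a *script*: the index of the input, and the indices and labels of at most $2^{d+1}$ answers. The number of scripts is at most
$$|T|\,(4n|T|+2)^{2^{d+1}}\le\exp(e^d).$$
Fix a script. Condition on the seed, the home positions and the clusters named in the script. This determines $A$ and leaves at least $n/2$ background clusters independent of it.

Suppose $\lambda_A>0$. In each of these clusters, use the decoration to choose a point of weight at least $1$. This point has law $\gamma$, so it lies in $\{w_A\ge\lambda_A\}$ with probability at least $e^{-9d}$. In that case its pool enters $A$ by time $e^{-4d}/\lambda_A$ with probability at least $e^{-4d}/2$. Hence
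$$\mathbb P[\tau_{\rm bg}(A)>e^{-4d}/\lambda_A]\le(1-e^{-13d}/2)^{n/2}\le\exp(-e^{2d}/4).$$
The union over scripts has probability at most $e^{-d}$.

By Fact 1, all home points have norm at most $3\sqrt d$ except with probability $e^{-d}$. A home point outside the core then has $w_A(G_u)\le\lambda_A$. This gives the claim, including when $\lambda_A=0$. ∎

### A.2 Proofs of Section 5

**Proof of Lemma 3.** Condition on $v$, the seed and the background. A *history* $H$ is a list of fewer than $q$ entries from $T\cup\{*\}$. An entry $u$ stands for the answer $(G_u,+1)$. An entry $*$ stands for the answer that the background alone gives to the current query.

Let $A_H$ be the query asked on input $G_v$ after these answers. There are at most $(|T|+1)^q\le e^{2qd}$ histories. Every query of the blank run is some $A_H$, and every $A_H$ is conceivable. For fixed $H$, the query $A_H$ depends on home only through $G_v$ and the $G_u$ with $u\in H$.

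*Step 1: few symbols account for each core.* Fix $H$, and condition on the vectors of all symbols occurring in $v$ or $H$. This fixes $K(A_H)$. Let $P_H$ initially consist of these at most $qN$ symbols. While some word $u$ with $G_u\in K(A_H)$ has more than $N/2$ symbols outside $P_H$, add the symbols of the first such word.

Consider a fixed sequence of $q$ words in which each word brings more than $N/2$ new symbols. Given the vectors of all earlier symbols, each of their positions is Gaussian with covariance $\sigma^2I_d$ for some $\sigma^2>1/2$. By Lemma 2(a), all $q$ positions lie in $K(A_H)$ with probability at most $e^{-4qd}$.

There are at most $e^{qd}$ sequences and $e^{2qd}$ histories. So, except with probability $e^{-qd}$, the procedure stops after fewer than $q$ additions for every $H$. Then $|P_H|\le2qN$, and every word in the core has at most $N/2$ symbols outside $P_H$.

*Step 2: answers arrive early.* Let $\tau_{\rm home}(A)$ be the first time at which a blank home element falls in $A$. The query $A_H$ is independent of the blank pools. Hence
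$$\tau_{\rm home}(A_H)\sum_uw_{A_H}(G_u)$$
is, given the positions, either zero or a standard exponential variable. Except with probability $e^{-qd}$, it is at most $3qd$ for every $H$.

*Step 3: conclusion.* Assume the events of Steps 1 and 2 and of Lemma 2(b). Let $P$ be the union of the sets $P_H$ along the blank run, together with the symbols of the last answer if it is a home word. Then $|P|\le3q^2N$, and $P$ contains the symbols of all returned home words.

We have $\tau_j=\min(\tau_{\rm home}(A_j),\tau_{\rm bg}(A_j))$. Words in $K(A_j)$ have $k_u\le N/2$, so by Step 2 they contribute at most $3qd\,2^{-t}$ to the sum. By Lemma 2(b), the other words contribute at most $|T|e^{-4d}\le e^{-3d}$. ∎

### A.3 Proofs of Section 6

**Proof of Lemma 5.** Suppose that $u$ is at distance at least $r$ from each of at most $q$ distinct grid points. Its covariance with each is at most $e^{-2r^2/\pi^2}\le d^{-1.8}$. Their covariance matrix has all eigenvalues at least $d^{-2}$. Given their positions, $G_u$ is therefore Gaussian with covariance $\sigma^2I_d$, where
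$$\sigma^2\ge1-q\,d^{2}\,d^{-3.6}\ge1/2.$$

Define histories as in A.2, now with entries in $(T\times\{\pm1\})\cup\{*\}$ to record labels. Let $A=A_{v,H}$ be the query asked on input $G_v$ after $H$. Consider a triple $(v,H,u)$ in which $u$ is at distance at least $r$ from $v$ and from all points of $H$. Each of the following events has probability at most $e^{-4d}$.

- $G_u\in K(A)$. This follows from the variance bound and Lemma 2(a).
- $\tau_{\rm bg}(A)w_A(G_u)\le e^{-4d}$, and yet the pool of $u$ enters $A$ before $\tau_{\rm bg}(A)$. This follows because that pool is independent of the seed, the positions and the background.

There are at most $|T|^2(3|T|)^q\le3^qe^{3d/2}\le e^{2d}$ triples. With probability at least $1-3e^{-d}$, none of these events occurs and Lemma 2(b) holds. Then, whatever the labels, every home answer lies within $r$ of $v$ or of an earlier home answer. ∎

**Proof of Lemma 6.** We first show that any $\chi$ drawn from a finite family of Lipschitz functions, with the same independence property, satisfies

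$$V:=\int\operatorname{Var}\chi(x)\,dx\le\frac{50L^2}{k^2}\int\mathbb E\|\nabla\chi(x)\|^2\,dx.\tag{3}$$

Assume $V>0$. For $\omega\in\frac{2\pi}d\mathbb Z^k$, let $\nu(\omega)$ be the variance of the Fourier coefficient $\hat\chi(\omega)$. Then
$$\Psi(y):=\int\operatorname{Cov}(\chi(x),\chi(x+y))\,dx=\sum_\omega\nu(\omega)e^{i\langle\omega,y\rangle}.$$
We have $|\Psi|\le\Psi(0)=V$, and $\Psi(y)=0$ when $\rho(y,0)>L$.

Let $Y$ have law $\mathcal N(0,\sigma^2I_k)$ modulo $d$, with $\sigma=10L/\sqrt k$. By unimodality, each coordinate has Lebesgue density at most $\frac1{\sigma\sqrt{2\pi}}+\frac1d\le\frac2{\sigma\sqrt{2\pi}}$. A ball of radius $L$ has volume at most $(2\pi eL^2/k)^{k/2}$. Thus
$$\mathbb P[\rho(Y,0)\le L]\le(2\sqrt e/10)^k\le e^{-k}.$$
Jensen's inequality now gives
$$e^{-k}\ge\frac{\mathbb E\Psi(Y)}V=\sum_\omega\frac{\nu(\omega)}Ve^{-\sigma^2\|\omega\|^2/2}\ge\exp\Big(-\frac{\sigma^2}{2V}\sum_\omega\nu(\omega)\|\omega\|^2\Big).$$
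By Parseval's identity, $\sum_\omega\nu(\omega)\|\omega\|^2\le\int\mathbb E\|\nabla\chi\|^2$. This proves (3).

The function $\operatorname{med}$ is deterministic and $1$-Lipschitz. Let $\psi$ be either of the $2$-Lipschitz functions $\pm(\phi-\operatorname{med})$, and put $Q(z)=\int\mathbb P[\psi(x)>z]\,dx$. For $z\ge0$ and $\eta=30L/k$, apply (3) to $\chi=\min((\psi-z)_+,\eta)$.

Since $\mathbb P[\chi(x)=0]\ge1/2$, we have $\operatorname{Var}\chi(x)\ge\frac{\eta^2}2\mathbb P[\psi(x)>z+\eta]$. Also $\|\nabla\chi\|^2\le4\cdot\mathbf 1_{\psi>z}$ almost everywhere. Hence $450\,Q(z+\eta)\le200\,Q(z)$. As $Q(0)\le1/2$, this gives $Q(j\eta)\le2^{-j-1}$. Adding the bounds for the two signs finishes the proof. ∎

**Proof of Lemma 7.** Set
$$L=2qr+2,\quad j=\lceil(q+1)\log_2(1/\delta)\rceil,\quad\Delta=30jL/k,\quad\beta=2\Delta+2/d.$$
Then $\beta=O(q^3\ln^{5/2}d\,/\,d)$. For large $d$ we have $\beta<1$ and $L\le d/26$.

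Fix everything except the home decoration and the test point, and assume the event of Lemma 5. For $x\in\mathbb T$ let $[x]$ be the nearest grid point, so $\rho(x,[x])\le1/d$. We generate the test point as $G_{[x]}$ with $x$ uniform.

Fix $b$, and let $\phi(x)$ be the distance from $x$ to $\{v\in T:g_\ell(v)=-b\}$, truncated at $1$. This function is $1$-Lipschitz, and $\phi(x)$ depends only on labels within $qr+1$ of $x$. Lemma 6 gives

$$\int\mathbb P_\ell\big[|\phi(x)-\operatorname{med}(x)|>\Delta\big]\,dx\le\delta^{q+1}.\tag{4}$$

Call $x$ *exposed for $b$* if $g_\ell([x])=-b$ for some $\ell$. The tree has depth at most $q$, so it reaches the corresponding leaf with probability at least $\delta^q$. An exposed point thus has $\mathbb P[\phi(x)\le1/d]\ge\delta^q$. By (4), the exposed points with $\operatorname{med}(x)>\Delta+1/d$ have measure at most $\delta$.

Every other exposed point has $\phi([x])\le\beta$ unless $|\phi(x)-\operatorname{med}(x)|>\Delta$. By (4), this exception has total probability at most $\delta$. Each $x$ is exposed for at least one of the two values of $b$. Therefore
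$$\mathbb P_{x,b,\ell}[\phi([x])\le\beta]\ge\tfrac12-2\delta.$$
Since $\beta<1$, on this event some $v$ within distance $\beta$ of $[x]$ has $g(G_v)=-b$.

Finally, if $\rho(u,v)\le\beta$, each coordinate of $G_u-G_v$ has variance at most $\beta^2+2d^{-2}\le2\beta^2$. By Fact 1, all such pairs satisfy $\|G_u-G_v\|<5\beta\sqrt d=\epsilon$, except with probability $|T|^2e^{-2d}\le e^{-d}$. ∎

### A.4 Proofs of Section 7

**Proof of Lemma 8.** We use concentration on the ball (Vershynin, 2018, Section 5.2). There is an absolute $c_0>0$ such that, for $U_0$ uniform on $B_1(0)$ and any $1$-Lipschitz $\psi$,
$$\mathbb P[|\psi(U_0)-\mathbb E\psi(U_0)|>\eta]\le2e^{-c_0d\eta^2}.$$
Take $C_0^2\ge1/(2c_0)$.

Since $|F|\le1$, the function $\phi(z)=\mathbb E\,F(z+\sigma\Gamma)$ is $(1/\sigma)$-Lipschitz. Also $\mathbb E\,\phi(x+U)=\bar F(x)$. Hence
$$\mathbb P[|\phi(x+U)-\bar F(x)|>\alpha]\le2e^{-\alpha^2q/2}.$$
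Given the centers, $\hat\phi(z)$ is an average of $q$ independent signs with mean $\phi(z)$. By Hoeffding's inequality, it deviates from $\phi(z)$ by more than $\alpha$ with probability at most $2e^{-\alpha^2q/2}$.

List the centers in $B_{s+1}(x)$ in time order as $z_1,z_2,\dots$. The pairs $(z_i,\hat\phi(z_i))$ are i.i.d. Each is *bad*, meaning $|\hat\phi(z_i)-\bar F(x)|>2\alpha$, with probability at most $4e^{-\alpha^2q/2}$.

Let $J$ be the first index with $z_J\in B_{s-1}(x)$. For $y\in B_1(x)$ we have $B_{s-1}(x)\subseteq B_s(y)\subseteq B_{s+1}(x)$, so $z(y)\in\{z_1,\dots,z_J\}$. Moreover,
$$\mathbb EJ=\Big(\frac{s+1}{s-1}\Big)^d\le e^{4d/s}=e^{\alpha^2q/4}.$$
The event $J\ge i$ is independent of the $i$-th pair. The expected number of bad pairs among the first $J$ is therefore at most $4e^{-\alpha^2q/4}\le\alpha$. ∎
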